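# Generalization Error of Spectral Embeddings with Arbitrary Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral embedding fits $N$ coordinates to each of $m$ training examples, and the Nyström formula extends them to new examples by dividing by $N$ empirical eigenvalues. We ask whether this procedure can overfit when nothing is known about those eigenvalues. For every symmetric kernel, every distribution and every $B>0$, we show that the test reconstruction loss, capped at $B$, has expectation at most $(\sqrt{R}+30\sqrt{BN/m})^2$. Here $R$ is the error of the best rank-$N$ kernel, with diagonal values counted with weight $1/m$. The kernel may be indefinite, unbounded or double-centered as in multidimensional scaling, and no eigengap or incoherence is assumed. In particular, once a fraction $O(\sqrt{N/m})$ of the test pairs is set aside, the remaining loss is at most $R$. The bound fails without the cap, and it fails if eigenvalues are ranked by value instead of magnitude. For bounded kernels we also show that $\sqrt{N/m}$ is the minimax rate of the excess error among all $N$-dimensional embeddings.

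## 1 Introduction

Many unsupervised learning algorithms describe a data set through a few eigenvectors of a matrix of pairwise similarities. Kernel PCA, multidimensional scaling (MDS) and Isomap are familiar examples. The eigenvectors only give coordinates to the training examples, but the Nyström formula (Williams and Seeger, 2001) turns them into functions that can be evaluated anywhere. In (Bengio et al., 2006) these functions are given a generalization error: the expected squared error with which the coordinates of two new examples reconstruct their similarity. That framework deliberately admits kernels with negative eigenvalues, because MDS and Isomap produce them.

Once a generalization error is defined, one can ask how many coordinates $m$ examples are able to support. The convergence results of (Bengio et al., 2006) do not say, since they fix the kernel, the distribution and the dimension $N$ before letting $m$ grow. There are reasons to be pessimistic. The algorithm fits $mN$ numbers, and its eigenvectors can change completely when one example is added. With an indefinite kernel, the eigenvalues by which it divides can also be tiny through cancellation.

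We show that the embedding nevertheless generalizes like a model with $O(N)$ parameters. Our main result (proposition 4) gives, for every $B>0$,

$$\sqrt{E\min(\text{test loss},B)}\;\le\;\sqrt{R}+30\sqrt{BN/m},\tag{1}$$

where $R$, defined in eq. 4, is the error of the best rank-$N$ kernel. The constant in front of $\sqrt R$ is one and there is no logarithmic factor. Since $B$ is free, eq. 1 contains a relative error bound, which remains informative however small $R$ is.

### 1.1 Definite and Indefinite Kernels

Most finite-sample results concern positive semi-definite kernels. The projection error of kernel PCA in feature space is bounded in (Blanchard, Bousquet and Zwald, 2007). For the loss studied here, the bounds of (Drineas and Mahoney, 2005; Kumar, Mohri and Talwalkar, 2012) add a term of order $(N/m)^{1/4}$ to the optimal root mean squared error of a bounded kernel. Better bounds are available under a large eigengap (Mahdavi, Yang and Jin, 2012), or under incoherence for the untruncated approximation (Gittens and Mahoney, 2016).

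The indefinite case has been addressed more recently. (Nakatsukasa and Park, 2023) exhibit the instability of the formula. They prove a nuclear norm bound for a variant that uses a Gaussian sketch and a projection built from the true eigenvectors, when the spectrum decays quickly. (Chen et al., 2026) avoid the instability by replacing the inverse Gram matrix with the solution of a sketched least squares problem. Closest to our setting, (Bhattacharjee, Musco and Rutkowski, 2026) show that a truncated Nyström approximation of a symmetric $n\times n$ matrix with bounded entries has spectral norm error $\epsilon n$ with $\tilde O(\log n/\epsilon^2)$ uniform columns. Eq. 1 concerns the unmodified formula at any prescribed dimension, needs no bound on the entries, and compares the Frobenius error with the best one at that dimension.

Several tools are borrowed. Proposition 2 adapts the barrier method of (Batson, Spielman and Srivastava, 2012), in the randomized forms of (Srivastava and Vershynin, 2013) and especially (Cohen, Musco and Pachocki, 2016). Proposition 3 combines the exchangeability argument of (Cohen et al., 2015) with the bound on ridge leverage scores of (Cohen, Musco and Musco, 2017). Bounds shaped like eq. 1 are called optimistic rates in supervised learning (Srebro, Sridharan and Tewari, 2010). The new ingredients are a deterministic bound on out-of-sample coordinates (proposition 1), and a way of using the barrier when the same examples index both the rows and the columns.

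### 1.2 Notation

Let $k$ be a measurable symmetric real function on a space with a probability distribution $p$. The training set $X=(x_1,\dots,x_m)$ and the test points $x,y$ are sampled i.i.d. from $p$, and $E$ averages over everything. We treat two cases together. In the *plain* case, $k_m=k$. In the *centered* case, used by kernel PCA and by MDS (with $k=-d^2/2$ for a dissimilarity $d$),

$$k_m(x,y)=k(x,y)-\frac1m\sum_i k(x_i,y)-\frac1m\sum_i k(x,x_i)+\frac1{m^2}\sum_{i,j}k(x_i,x_j).$$

Landmark Isomap (de Silva and Tenenbaum, 2003) with i.i.d. landmarks belongs to the centered case: $p$ is uniform on the full data set and $d$ is its graph distance.

The Gram matrix $K_{ij}=k_m(x_i,x_j)$ has orthonormal eigenvectors $v_r$ and eigenvalues $\ell_r$, **sorted by decreasing magnitude**, as suggested in (Laub and Müller, 2004). Fix $1\le N\le m$. The algorithm retains a set $J\subseteq\{r\le N:\ell_r\neq0\}$, which may depend on $X$. We call $J$ *full* when it contains all these indices. Ties may be broken in any measurable way. The Nyström coordinates and the reconstructed kernel are

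$$P_r(x)=\frac1{\ell_r}\sum_{i=1}^m v_{r,i}\,k_m(x,x_i),\qquad \hat k(x,y)=\sum_{r\in J}\ell_rP_r(x)P_r(y).\tag{2}$$

We write $\rho=k_m-\hat k$ for the residual, which is symmetric. The test loss is $\rho(x,y)^2$. Since $P_r(x_i)=v_{r,i}$, the training error is

$$T=\frac1{m^2}\sum_{i,j}\rho(x_i,x_j)^2=\frac1{m^2}\sum_{r\notin J}\ell_r^2.\tag{3}$$

The competitors are the kernels $g(x,y)=\sum_{r=1}^N\gamma_r\phi_r(x)\phi_r(y)$, with arbitrary real $\gamma_r$ and measurable $\phi_r$. In the centered case they may also contain a term $\phi_0(x)+\phi_0(y)$, which centering removes. Define

$$R(g)=E\,(k-g)(x,y)^2+\frac1m E\,(k-g)(x,x)^2,\qquad R=\inf_g R(g),\qquad \Theta=\max(R,\,ET).\tag{4}$$

When $J$ is full, $m^2T$ is the smallest squared Frobenius error of a rank-$N$ approximation of $K$. Centering does not increase the Frobenius norm, so $ET\le R(g)$ for every $g$. Thus **$\Theta=R$ when $J$ is full**.

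## 2 The Nyström Formula as a Linear Predictor

Let $\mu\in\mathbb R^m$ be $0$ in the plain case and $(1/m,\dots,1/m)^T$ in the centered case. Put

$$c(y)=\mu+\sum_{r\in J}P_r(y)\,v_r .$$

In the centered case the entries of each retained $v_r$ sum to zero. Expanding eq. 2 gives, in both cases,

$$\rho(x,y)=k(x,y)-\sum_{j=1}^m c_j(y)\,k(x,x_j)-b(y),\tag{5}$$

where $b(y)$ does not depend on $x$, and vanishes in the plain case. For fixed $y$, the formula is therefore a linear predictor of $k(\cdot,y)$ from the features $k(\cdot,x_j)$. On the training set its coefficients are small:

$$\sum_{j=1}^m\|c(x_j)\|^2\le N+1.\tag{6}$$

The following proposition shows that they are usually small outside the training set as well, however close to zero the retained eigenvalues are.

**Proposition 1** *Let $A$ be a symmetric operator on a finite-dimensional Euclidean space, and let $e$ be a unit vector. Let $(v_r)_{r\in J}$ be orthonormal eigenvectors of the compression of $A$ to $e^\perp$, whose eigenvalues $\ell_r$ are non-zero and among the $N$ largest in magnitude. Put $u_r=e^TAv_r/\ell_r$.*

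*Let $\Pi$ be the spectral projection of $A$ on the eigenvalues whose magnitude exceeds the $(N+2)$-th largest magnitude, with $\Pi=I$ if the dimension is less than $N+2$. Then*

$$\frac{\|u\|^2}{4+\|u\|^2}\le\|\Pi e\|^2.\tag{7}$$

*Consequently, for $m\ge10$, in both the plain and the centered case,*

$$E\min(1,\|c(y)\|^2)\le 12N/m.\tag{8}$$

**Proof**

Assume that $J$ is not empty and let $\tau=\min_{r\in J}|\ell_r|$. The compression has at most $N-1$ eigenvalues outside $[-\tau,\tau]$. By Cauchy interlacing, $A$ has at most $N+1$. Hence $A$ has norm at most $\tau$ on the range of $I-\Pi$.

Write $\bar e=(I-\Pi)e$, $\bar v_r=(I-\Pi)v_r$ and $\omega=\|\bar e\|^2$. We may assume $\omega>0$. From $Av_r=\ell_rv_r+\ell_ru_re$ we obtain

$$S_r\bar v_r=-u_r\bar e,\qquad S_r=I-A/\ell_r .$$

On the range of $I-\Pi$ we have $0\preceq S_r\preceq2I$, and so $S_r^2\preceq 2S_r$. Applying this to $\bar v_r$ gives $u_r^2\omega\le-2u_r\,v_r^T\bar e$, whence $|u_r|\le2|v_r^T\bar e|/\omega$. Bessel's inequality for the orthonormal family formed by $e$ and the $v_r$ gives $\sum_r(v_r^T\bar e)^2\le\omega-\omega^2$. Thus $\|u\|^2\le4(1-\omega)/\omega$, which is eq. 7.

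In the plain case, let $A$ be the Gram matrix of $k$ on $(x_1,\dots,x_m,y)$ and let $e=e_{m+1}$. Then $u_r=P_r(y)$. The points are exchangeable and $\Pi$ has rank at most $N+1$, so $E\|\Pi e\|^2\le(N+1)/(m+1)$.

In the centered case, let $A$ be the compression of that Gram matrix to the vectors with zero sum, and let $e=(e_{m+1}-\mu)/\sqrt{1+1/m}$, padding $\mu$ with a zero. Then $e^\perp$ consists of the zero-sum vectors supported on the training set, and $P_r(y)=\sqrt{1+1/m}\,u_r$. Moreover $\|\Pi e\|^2=(1+1/m)\Pi_{m+1,m+1}$, whose expectation is at most $(N+1)/m$.

In both cases, $\min(1,\|u\|^2)\le5\|u\|^2/(4+\|u\|^2)$ yields

$$E\min(1,\|c(y)\|^2)\le\frac1m+\Big(1+\frac1m\Big)\frac{5(N+1)}m\le\frac{12N}m.\qquad\square$$

**Discussion**

Eq. 7 compares induction with transduction one point at a time. In the plain case, $\|\Pi e\|$ is at most the length of the $(N+1)$-dimensional embedding that $y$ would receive if it joined the training set. When that length is small, the Nyström embedding of $y$ is at most about twice as long. This holds even though the two sets of eigenvectors need not be close.

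## 3 Comparing Training Examples with Ghost Examples

Without assumptions on $p$, a sum of squares over the training set does not control the same sum over an independent "ghost" sample. We show in this section that it does after the ghost examples have been slightly down-weighted.

### 3.1 Sequential Weights

Consider $t$ fixed pairs of vectors, each vector carrying a real label. An independent fair coin orders each pair as $(a_i,\zeta_i),(a_i',\zeta_i')$. Starting from a positive definite matrix $M_0$, define

$$w_i=\frac1{1+4a_i'^TM_{i-1}^{-1}a_i'},\qquad M_i=M_{i-1}+a_ia_i^T-w_ia_i'a_i'^T.\tag{9}$$

The weights do not depend on the labels. Given a function $Q_0(\theta)$ equal to $\theta^TM_0\theta$ plus an affine term, put

$$Q_i(\theta)=Q_{i-1}(\theta)+(\zeta_i-a_i^T\theta)^2-w_i(\zeta_i'-a_i'^T\theta)^2 .$$

Let $Q_t^{(j)}$ be $Q_t$ with its $j$-th negative term left out, all weights being unchanged.

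**Proposition 2** *All the $M_i$ are positive definite. For every $j$,*

$$E\min Q_t\ge\min Q_0,\qquad E\big[\min Q_t^{(j)}\,\big|\,\text{coin }j\big]\ge\min Q_0,\tag{10}$$

*and for every $i$,*

$$E(1-w_i)\le4\,E\,a_i'^T(M_0+a_i'a_i'^T)^{-1}a_i'.\tag{11}$$

**Proof**

Positive definiteness follows by induction from $w_i\,a_i'^TM_{i-1}^{-1}a_i'<1$.

Let $Q$ be a quadratic function determined by the first $i-1$ coins, with quadratic part $M\succeq M_{i-1}$ and minimizer $\theta^*$. For a labeled vector $(a,\zeta)$ write $d=\zeta-a^T\theta^*$ and $h=a^TM^{-1}a$. Whenever $1+\gamma h>0$,

$$\min_\theta\big[Q(\theta)+\gamma(\zeta-a^T\theta)^2\big]=\min Q+\frac{\gamma d^2}{1+\gamma h}.$$

We apply this with $\gamma=2$ to $(a_i,\zeta_i)$, with $\gamma=-2w_i$ to $(a_i',\zeta_i')$, and average the two functions. Since $w_i\le1/(1+4h')$, we have $1/w_i-2h'\ge1+2h'$, and therefore

$$\min_\theta\big[Q+(\zeta_i-a_i^T\theta)^2-w_i(\zeta_i'-a_i'^T\theta)^2\big]\ge\min Q+\frac{d^2}{1+2h}-\frac{d'^2}{1+2h'}.$$

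Flipping coin $i$ exchanges the last two fractions, so their difference has conditional mean zero. This proves the first part of eq. 10.

For the second part, the steps before $j$ do not involve coin $j$. Step $j$ now only adds a non-negative term. At each later step $i$ the quadratic part dominates $M_{i-1}$, so the same inequality applies.

Finally, take zero labels and $Q_0(\theta)=\theta^TM_0\theta-2f^T\theta$ for an arbitrary vector $f$. Then $\min Q_i=-f^TM_i^{-1}f$, so $EM_i^{-1}\preceq M_0^{-1}$. Coin $i$ is independent of $M_{i-1}$, and $h\mapsto4h/(1+4h)$ is increasing and concave. With $h_0=a_i'^TM_0^{-1}a_i'$, Jensen's inequality gives

$$E(1-w_i)\le E\frac{4h_0}{1+4h_0}\le4E\frac{h_0}{1+h_0}.$$

This is eq. 11, by the Sherman-Morrison formula. $\square$

### 3.2 Kernel Features

Fix $1\le s\le m-2$, put $t=m-s$, and sample $z_1,\dots,z_{m+t}$ i.i.d. from $p$. The first $s$ points are $x_1,\dots,x_s$. The others form $t$ pairs, indexed by $i=s+1,\dots,m$. Coin $i$ decides which point of pair $i$ is the training example $x_i$ and which is the ghost $x_i'$. The training and ghost examples are again i.i.d.

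We use the feature vector

$$a(x)=\big(k(x,z_1),\dots,k(x,z_{m+t}),\;1,\;\psi(x)\big),$$

where $\psi$ is a finite, possibly empty, list of *extra features* independent of the $z_l$ and of the coins. Including the ghost columns makes $a(\cdot)$ independent of the coins.

Let $\Lambda$ be diagonal, with entries $\lambda>0$ on the kernel features, $0$ on the constant feature and $\eta>0$ on the extra features. The matrix

$$M_0=\Lambda+\sum_{j\le s}a(x_j)a(x_j)^T$$

is positive definite. Conditionally on the $z_l$, we can run eq. 9 with $a_i=a(x_i)$ and $a_i'=a(x_i')$, on all the pairs or on any fixed subset of them.

**Proposition 3** *Let $g$ be a competitor. Suppose that the constant function, the extra features and all the functions $g(\cdot,z)$ lie in a space $V$ of dimension at most $N+3$. Then each weight satisfies*

$$E(1-w_i)\le\frac{16N}{s+1}+\frac{8mR(g)}{\lambda}.\tag{12}$$

**Proof**

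Let $Z$ have rows $a(x_1),\dots,a(x_s),a(x_i')$, and put $H=Z(\Lambda+Z^TZ)^{-1}Z^T\preceq I$. Permuting these $s+1$ points permutes the rows of $Z$ and some of its kernel columns, and leaves $\Lambda$ unchanged. The diagonal entries of $H$ thus have equal expectations, and eq. 11 gives

$$E(1-w_i)\le\frac{4\,E\operatorname{tr}H}{s+1}.$$

Let $D$ be the matrix of $k-g$, with rows indexed by these $s+1$ points and columns by all the $z_l$. If $f\in\mathbb R^{s+1}$ is orthogonal to the restrictions of the functions in $V$, then

$$f^THf=\max_\theta\big[2f^TZ\theta-\theta^T(\Lambda+Z^TZ)\theta\big]\le\|D^Tf\|^2/\lambda .$$

Hence $\operatorname{tr}H\le N+3+\|D\|_F^2/\lambda$. Each row of $D$ contains one diagonal value of $k-g$ and fewer than $2m$ values at independent points, so $E\|D\|_F^2\le2m(s+1)R(g)$. We conclude with $N+3\le4N$. $\square$

## 4 Generalization Error of the Embedding

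### 4.1 The Capped Loss

We pass from the training error to the test error by replacing one argument of $\rho$ at a time.

**Proposition 4** *For every symmetric kernel, every distribution, every choice of $J$ as in section 1.2 and every $B>0$, in both the plain and the centered case,*

$$\sqrt{E\min\big(\rho(x,y)^2,B\big)}\;\le\;\sqrt\Theta+30\sqrt{BN/m}.$$

*In particular, eq. 1 holds when $J$ is full.*

**Proof**

Write $G=E\min(\rho(x,y)^2,B)$, $\alpha=\sqrt\Theta$ and $\beta=\sqrt{BN/m}$. Since $G\le B$, we may assume $\alpha<\sqrt B$ and $m>900N$. We use the construction of section 3.2, with $s$ and $\lambda$ to be chosen at the end, and put

$$\delta=\frac{16N}{s+1}+\frac{8m\Theta}\lambda.$$

Let $\theta(y)$ have entry $c_j(y)$ on the feature $k(\cdot,x_j)$, entry $b(y)$ on the constant feature, and zeros elsewhere. By eq. 5,

$$k(x,y)-a(x)^T\theta(y)=\rho(x,y),\qquad\theta(y)^T\Lambda\theta(y)=\lambda\|c(y)\|^2.$$

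*First argument.* Run eq. 9 on all the pairs, with no extra features. Proposition 3 applies to every competitor, so $E(1-w_i)\le\delta$.

For each $j\le m$, give the vector $a(x)$ the label $k(x,x_j)$ and take

$$Q_0(\theta)=\theta^T\Lambda\theta+\sum_{i\le s}\big(k(x_i,x_j)-a(x_i)^T\theta\big)^2\ge0.\tag{13}$$

If $j\le s$, these labels do not depend on the coins, and we use the first part of eq. 10. If $j>s$, they are fixed once coin $j$ is known, and we use the second part. The weights are the same for all $j$. A function evaluated at $\theta(x_j)$ is at least its minimum, so in both cases

$$E\sum_{i>s,\;i\ne j}w_i\,\rho(x_i',x_j)^2\le E\sum_{i\le m}\rho(x_i,x_j)^2+\lambda E\|c(x_j)\|^2 .$$

We sum over $j$ and use eqs. 3 and 6. There is then a deterministic index $i_0>s$ such that, with $q(y)=\sum_{j\ne i_0}\rho(x_j,y)^2$,

$$E\big[w_{i_0}\,q(x_{i_0}')\big]\le\frac{m^2\Theta+2\lambda N}t.\tag{14}$$

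For $0\le w\le1$ we have $\min(\xi,B)\le w\xi+(1-w)B$. Since $(X,x_{i_0}')$ has the same distribution as $(X,y)$, it follows that

$$E\min\Big(\frac{q(y)}{t-1},B\Big)\le\frac{m^2\Theta+2\lambda N}{(t-1)^2}+B\delta.\tag{15}$$

*Second argument.* Condition on an independent point $y$. Run eq. 9 on the $t-1$ pairs other than $i_0$, with the single extra feature $k(\cdot,y)$, and call the weights $\tilde w_i$. Proposition 3 again gives $E(1-\tilde w_i)\le\delta$.

The final matrix is positive definite. We evaluate its quadratic form at the vector equal to $1$ on the extra feature and to $-\theta(y)$ elsewhere, which gives

$$\sum_{i>s,\;i\ne i_0}\tilde w_i\,\rho(x_i',y)^2\le q(y)+\lambda\|c(y)\|^2+\eta .$$

The average of $\min(\rho(x_i',y)^2,B)$ over these $t-1$ indices has expectation $G$. It is at most

$$\min\Big(\frac{q(y)+\lambda\|c(y)\|^2+\eta}{t-1},\,B\Big)+\frac B{t-1}\sum_i(1-\tilde w_i).$$

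We take expectations, use the subadditivity of $\min(\cdot,B)$ with eqs. 8 and 15, and let $\eta\to0$. Writing $\epsilon=(s+1)/m$, so that $t-1=(1-\epsilon)m$, we obtain

$$G\le\frac{\alpha^2}{(1-\epsilon)^2}+\frac{32\beta^2}\epsilon+12\beta^2+\frac{\lambda N}{m^2}\Big[\frac2{(1-\epsilon)^2}+\frac{12}{1-\epsilon}\Big]+\frac{16Bm\alpha^2}\lambda.\tag{16}$$

*Choice of parameters.* Let $\epsilon_0=\min(1/5,\,3\beta/\alpha)$, with $\epsilon_0=1/5$ if $\alpha=0$, and let $s+1=\lceil\epsilon_0m\rceil$. Our initial assumptions give $\epsilon_0m\ge90$, so that $\epsilon_0\le\epsilon\le\frac{91}{90}\epsilon_0\le0.21$.

In this range $(1-\epsilon)^{-2}\le1+3\epsilon$, and the bracket in eq. 16 is at most $20$. The first term is thus at most $\alpha^2+10\alpha\beta$, and the second is at most $160\beta^2+11\alpha\beta$. The infimum over $\lambda$ of the last two terms is at most $2\sqrt{320}\,\alpha\beta\le36\alpha\beta$. Altogether,

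$$G\le\alpha^2+57\alpha\beta+172\beta^2\le(\alpha+30\beta)^2.\qquad\square$$

**Discussion**

The algorithm does not use $B$, so we may choose it to suit the analysis. For $0<\epsilon\le1$, the proposition gives

$$E\min(\rho^2,B)\le(1+\epsilon)\Theta+B\delta_\epsilon,\qquad\delta_\epsilon=\frac{1800N}{\epsilon m}.$$

Suppose $\delta_\epsilon<1$, and let $F^{-1}$ be the quantile function of the test loss, over the joint draw of $X$, $x$ and $y$. Choosing $B=F^{-1}(1-\delta_\epsilon)$ cancels the last term and leaves

$$\int_0^{1-\delta_\epsilon}F^{-1}(\xi)\,d\xi\le(1+\epsilon)\,\Theta.$$

Thus, apart from a fraction $O(N/(\epsilon m))$ of the test pairs, uniform sampling has relative error $1+\epsilon$ for every kernel.

Since $F^{-1}$ is non-decreasing, its integral up to $(1-\delta_\epsilon)/(1+\epsilon)$ is at most $\Theta$. Taking $\epsilon=\delta_\epsilon$ shows that *after discarding a fraction $85\sqrt{N/m}$ of the test pairs, the remaining loss is at most $\Theta$*.

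### 4.2 Exceptional Points

If we accept a constant factor, the failures can be attributed to a few points instead of a few pairs.

**Proposition 5** *There is an absolute constant $C$ with the following property. If $Ek(x,y)^2<\infty$ and $\Theta>0$, there is a set $\mathcal G$, depending on $X$ and $p$, such that*

$$\Pr(x\notin\mathcal G)\le CN/m,\qquad E\big[\rho(x,y)^2\,\mathbf 1_{x,y\in\mathcal G}\big]\le C\,\Theta.$$

**Proof**

We may assume $m\ge10$ and $\Theta<\infty$. Take $s=\lfloor m/2\rfloor$, $\lambda=m^2\Theta/N$ and a competitor with $R(g)\le2\Theta$. The right-hand side of eq. 12 is then $O(N/m)$.

Take $i_0$ and $q$ as in eq. 14, and put $W_1(y)=E[w_{i_0}\mid X,\,x_{i_0}'=y]$. Then $E[W_1(y)q(y)]=O(m\Theta)$.

Now run eq. 9 on the other pairs. As extra features, use an orthonormal basis of the square integrable functions in the span of $1$ and the functions $\phi_r$ defining $g$. The weights $\tilde w_i$ satisfy eq. 12 and do not depend on $y$. Use the labels $k(\cdot,y)$, define $Q_0$ as in eq. 13 with $y$ in place of $x_j$, and let $U$ be the minimum of the final quadratic function. By eq. 10, the mean of $U$ over the coins is non-negative.

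Evaluating that function at the coefficients of $g(\cdot,y)$ on the extra features gives, almost surely,

$$U\le\sum_{j\le m}(k-g)(x_j,y)^2+\eta\int g(x,y)^2\,dp(x).$$

For small $\eta$, the negative and positive parts of $U$ therefore satisfy $EU_-\le EU_+\le3m\Theta$. Evaluating the function at $\theta(y)$ gives

$$\sum_i\tilde w_i\,\rho(x_i',y)^2\le q(y)+\lambda\|c(y)\|^2+U_-.$$

Multiply both sides by the indicator of $\{W_1(y)\ge1/2,\ \|c(y)\|\le1\}$. By eq. 8 and the preceding bounds, the right-hand side then has expectation $O(m\Theta)$.

Let $W_2(x)$ be the average over the $t-1$ indices of $E[\tilde w_i\mid X,\,x_i'=x]$, and define

$$\mathcal G=\{W_1\ge1/2,\ W_2\ge1/2,\ \|c\|\le1\}.$$

The left-hand side has expectation at least $\frac{t-1}2E[\rho(x,y)^2\mathbf 1_{x,y\in\mathcal G}]$, which proves the second claim. The first follows from Markov's inequality and eqs. 8 and 12. $\square$

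## 5 Optimal Rate for Bounded Kernels

In this section we consider the plain case with $|k|\le1$. Let $L$ be the operator $Lf=\int k(\cdot,y)f(y)\,dp(y)$, with orthonormal eigenfunctions $f_r$ and eigenvalues $\lambda_r$ sorted by decreasing magnitude. The smallest generalization error of a rank-$N$ kernel is $R^*=\sum_{r>N}\lambda_r^2$. The cap can now be replaced by either of two small changes to the algorithm.

**Proposition 6** *If $J$ is full and $\bar k$ denotes $\hat k$ clipped to $[-1,1]$, then*

$$\sqrt{E\,(k-\bar k)(x,y)^2}\le\sqrt{R^*}+62\sqrt{N/m}.\tag{17}$$

*If instead $J=\{r\le N:(\ell_r/m)^2\ge1/\sqrt{Nm}\}$, then without clipping*

$$E\,(k-\hat k)(x,y)^2\le R^*+34\sqrt{N/m}.\tag{18}$$

**Proof**

Take $g(x,y)=\sum_{r\le N}\lambda_rf_r(x)f_r(y)$. Bessel's inequality gives $\sum_r\lambda_r^2f_r(x)^2\le1$ almost everywhere, so $g(x,x)^2\le\sum_{r\le N}f_r(x)^2$ by Cauchy-Schwarz. Hence

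$$R\le R^*+(1+\sqrt N)^2/m\le R^*+4N/m.\tag{19}$$

Since $(k-\bar k)^2\le\min(\rho^2,4)$, eq. 17 follows from proposition 4.

For eq. 18, put $A=K/m$ and $\gamma=1/\sqrt{Nm}$. Define $\Phi:\mathbb R^m\to L^2(p)$ by $\Phi u=m^{-1/2}\sum_iu_ik(\cdot,x_i)$, and let

$$\Delta_0=\Phi^*\Phi-A^2,\qquad\Delta_1=L\Phi-\Phi A.$$

The entry $m(\Delta_0)_{ij}$ is the difference between the true and empirical means of $k(\cdot,x_i)k(\cdot,x_j)$. Given $x_i$ and $x_j$, it has bias at most $4/m$ and variance at most $1/m$. Thus $E\|\Delta_0\|_F^2\le17/m$, where $\|\cdot\|_F$ also denotes the Hilbert-Schmidt norm. The same argument with bias $2/m$ gives $E\|\Delta_1\|_F^2\le5/m$.

The operator with kernel $\hat k$ is $\Phi Y\Phi^*$, where $Y=\sum_{r\in J}(m/\ell_r)v_rv_r^T$. Let $\Pi_J=AY$ and $S=\|A\|_F^2-T$. Then

$$\langle k,\hat k\rangle=S+\operatorname{tr}(\Pi_J\Delta_0)+\langle\Phi Y,\Delta_1\rangle,\qquad\|\hat k\|^2=S+2\operatorname{tr}(\Pi_J\Delta_0)+\operatorname{tr}(Y\Delta_0Y\Delta_0),$$

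and so

$$\|k-\hat k\|^2=\|k\|^2-\|A\|_F^2+T-2\langle\Phi Y,\Delta_1\rangle+\operatorname{tr}(Y\Delta_0Y\Delta_0).$$

We have $\|k\|^2-E\|A\|_F^2\le1/m$. By eq. 19, $ET\le R^*+4N/m+N\gamma$. The operator norm of $Y$ is at most $\gamma^{-1/2}$, so

$$E\|\Phi Y\|_F^2\le N+\sqrt N\,E\|\Delta_0\|_F/\gamma\le6N.$$

The last two terms thus contribute at most $2\sqrt{30N/m}$ and $17/(m\gamma)$. Adding these bounds and using $N\le m$ gives eq. 18. $\square$

**Discussion**

For a symmetric $n\times n$ matrix with entries in $[-1,1]$, eq. 17 says that $O(N/\epsilon^2)$ uniform columns give, after clipping, a Frobenius error within $\epsilon n$ of the best rank-$N$ error. The classical bounds quoted in section 1.1 use $O(N/\epsilon^4)$ columns and require a positive semi-definite matrix.

A clipped kernel need not have rank $N$, whereas the estimator of eq. 18 has rank at most $N$. We now show by Assouad's method (Tsybakov, 2009) that no such estimator has a better rate.

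**Proposition 7** *For every $N$ there is a kernel with $|k|\le1$ on a finite set with the following property. Let $m\ge N$ and $N/m\le\nu\le1$. For every rule that maps $m$ examples to a symmetric kernel $\hat g$ of rank at most $N$, there is a distribution with $R^*\le\nu$ and*

$$E\,(k-\hat g)(x,y)^2\ge R^*+\frac1{128}\sqrt{\nu N/m}.$$

**Proof**

The space consists of the $2N$ states $j=(i,\pm)$ with $i\le N$, the sign vectors $\xi\in\{-1,1\}^{2N}$, and one null state. Put $k(j,\xi)=k(\xi,j)=\xi_j$, and $k=0$ elsewhere.

Let $\bar p=\nu/(4N)$ and $\epsilon=\frac18\sqrt{N/(\nu m)}\le\frac18$. Draw $\sigma$ uniformly from $\{-1,1\}^N$ and write $\sigma_{(i,\pm)}=\pm\sigma_i$. State $j$ has probability $p_j=\bar p(1+\epsilon\sigma_j)$. The sign vectors share probability $1/2$ equally, and the null state has the rest. Then $R^*\le\|k\|^2=\nu/2$.

We work in the Euclidean coordinates $f\mapsto\sqrt p\,f$. With $\chi_j(\xi)=2^{-N}\xi_j$, the vectors $e_j$ and $\chi_j$ are orthonormal, and

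$$L=\sum_j\sqrt{p_j/2}\,(e_j\chi_j^T+\chi_je_j^T),\qquad L^2=\sum_j\frac{p_j}2\Pi_j,$$

where $\Pi_j$ projects on the span of $e_j$ and $\chi_j$. Hence $R^*=\|L\|_F^2-N\bar p(1+\epsilon)/2$.

Let $\Gamma$ be the projection on the range of $\hat g$. The error of $\hat g$ is at least $\|L\|_F^2-\operatorname{tr}(\Gamma L^2)$, so its excess over $R^*$ is at least

$$\frac{\bar p\epsilon}2\Big(N-\sum_j\sigma_j\operatorname{tr}(\Gamma\Pi_j)\Big).\tag{20}$$

The projection $\Gamma$ depends on $\sigma$ through the coordinates. Let $\Gamma_0$ be the corresponding projection in the coordinates given by $\epsilon=0$, which depends only on $\hat g$. The two ranges differ by an invertible diagonal map within $\epsilon$ of the identity, so $\|\Gamma-\Gamma_0\|\le\epsilon$. As $\Gamma-\Gamma_0$ has rank at most $2N$, replacing $\Gamma$ by $\Gamma_0$ changes the sum in eq. 20 by at most $2N\epsilon\le N/4$.

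Since $0\le\operatorname{tr}(\Gamma_0\Pi_j)\le2$, the new sum has expectation at most $2\sum_iE\,|E[\sigma_i\mid X]|$. Each expectation in this bound is the total variation distance between the laws of $X$ given $\sigma_i=1$ and given $\sigma_i=-1$. When only $\sigma_i$ is flipped, the Kullback-Leibler divergence between the laws of $X$ is

$$2m\bar p\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le5m\bar p\epsilon^2=\frac5{256}.$$

By Pinsker's inequality and convexity, each distance is at most $1/8$. The expectation of eq. 20 is therefore at least $\bar p\epsilon N/4=\sqrt{\nu N/m}/128$, and some $\sigma$ attains this bound. $\square$

**Discussion**

With $\nu=1$, this proposition and eq. 18 show that the minimax excess error is of order $\sqrt{N/m}$ for all $N\le m$. For smaller $\nu$, the lower bound has the same order as the excess allowed by eq. 17 when $R^*\le\nu$.

## 6 Toy Examples

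Three examples with $N=1$, all in the plain case, explain the form of proposition 4.

*The cap is needed.* Take two states with $p(1)=1/(2m)$, $k(0,0)=\epsilon$, $k(0,1)=1$ and $k(1,1)=0$. With probability at least $1/2$ only state $0$ is seen, and then $\hat k(1,1)=1/\epsilon$. The uncapped error is at least $(2m\epsilon)^{-2}$ on this event, so it is unbounded over kernels with $|k|\le1$, for every $m$. This is a sampling version of the instability in (Nakatsukasa and Park, 2023).

*Eigenvalues must be ranked by magnitude.* Let $p$ be uniform on $[0,1]$, $m\ge2$ and $\kappa=(1+1/m)/m$. Take $k(x,y)=\kappa$ for $x\ne y$ and $k(x,x)=\kappa-1$. The Gram matrix has eigenvalue $1/m$ on the constant vector and $-1$ on its complement. Retaining the largest eigenvalue *in value* gives $\hat k=(1+1/m)^2$ on almost every test pair. The test loss then exceeds $1$, although $T$ and $R$ are at most $1/m$. Proposition 4 does allow negative eigenvalues to be dropped, as in classical MDS, but $N$ must count those that outrank a retained eigenvalue in magnitude.

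*The diagonal term of $R$ is needed.* With the same $p$, take $k(x,y)=1$ for $x\ne y$ and $k(x,x)=1+m$. The constant kernel has zero test loss. However $\hat k=1/2$ on almost every test pair, however large $m$ is.

## 7 Conclusion

The dimension of a spectral embedding, counted in order of eigenvalue magnitude, is enough to control its generalization. The Nyström formula can make arbitrarily large errors, but only rarely. Outside a fraction $O(\sqrt{N/m})$ of the test pairs its loss is at most the optimal value $R$, and outside a fraction $O(N/m)$ of the test points it is within a constant factor of that value. Neither statement requires the eigenvectors to be stable.

Several questions remain open:

1. The exceptional set of proposition 5 depends on the unknown distribution. It would be useful to recognize it from the data, perhaps through the length of the embedding, and to bring the constant factor down to $1+\epsilon$.

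2. We have treated fixed kernels and additive normalization. The divisive normalization of spectral clustering, and neighborhood graphs rebuilt from each training set, depend on the data in ways that eq. 5 does not cover.

3. Our bounds hold in expectation over the training set. A version with exponentially small failure probability, involving only the observed training error, would give a criterion for choosing $N$.
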